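# Precision Requirements of Fixed-Point Classifiers Without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analytical precision assignment for linear classifiers rests on a bound of Sakr et al. on the probability that fixed-point and floating-point decisions differ. That bound and its later refinements postulate independent, uniform rounding errors. Real rounding errors are deterministic functions of dependent features, and in high dimension the postulate gives wrong answers. We prove a mismatch bound for plain round-to-nearest arithmetic, with no noise model and no dither. It holds at every precision and in every dimension $N$, for log-concave data and arbitrary mixtures of such data. For well-conditioned log-concave data and a small target mismatch $p_t$, we show that $\max\{\log_2(1/p_t),\frac12\log_2(\sqrt N/p_t)\}\pm O(1)$ input bits are sufficient and, in the worst case, necessary. Recalibrating the bias term lowers this to $\log_2(1/p_t)\pm O(1)$. The main tool is a new dimension-free variance inequality for sums of arbitrary bounded functions of the coordinates of a log-concave vector.

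## 1 Introduction

The word lengths of an embedded classifier determine much of its energy and storage cost, so designers need to know how few bits will preserve its decisions. Sakr, Patil, Zhang, Kim and Shanbhag [1] gave two answers for the support vector machine (SVM). Their geometric bound allows all $N$ rounding errors to align, which costs $\frac12\log_2N$ input bits. Their probabilistic bound avoids this cost by modeling the errors as independent uniform variables. The approach was later extended to other margin classifiers [2], and to neural networks with a sharper Chernoff estimate [3]. These extensions keep the noise model.

The model is exact under subtractive dither [4], which needs fresh randomness for every feature. Without dither, the classical justifications let the step size tend to zero with the dimension fixed [5, 6]. A low-precision classifier is in the opposite regime. The variance of its score error contains about $N^2$ covariances, so even weak correlations can dominate. The gap between the model and deterministic rounding remains a concern in recent work on quantized matrix products [7].

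Bounds uniform in $N$ are available for special distributions. They are immediate for independent features, and follow from Hermite expansions for Gaussian features [8]. For unconditional log-concave vectors, concentration is known for sums of certain continuous functions of the magnitudes $|X_i|$ [9]. The recently proved Kannan–Lovász–Simonovits (KLS) inequality [10, 11] covers all log-concave vectors. However, it controls a function through its gradient, and the rounding error jumps in every quantization cell.

Three questions follow. Do the rounding errors of dependent, non-Gaussian features cancel as independent errors would? Do they still cancel near the decision boundary? How many input bits does a deterministic classifier need? We answer all three for log-concave data.

### 1.1 Contributions

We show that the covariance of the rounding errors of any log-concave vector is controlled by the step size and the linear correlations of the features (Theorem 3.1). No smoothness, symmetry or strong convexity is assumed.

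From this we obtain our main result, a replacement for the probabilistic bound of [1] that holds for actual rounding (Theorem 3.2). For log-concave data it depends on the distribution only through its mean and covariance. We then show that adjusting the bias term removes the dimension from the input precision (Theorem 3.3).

Our bounds contain two effects that the noise model omits: a correlation factor and an accumulated drift. Theorem 4.1 shows that both occur at the stated order.

Section 2 gives background, and Section 3 states the bounds. Section 4 presents the matching examples, and Section 5 concludes. The proofs are in Section 6.

## 2 Background

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Fixed-point classification

The floating-point classifier outputs $+1$ when its score $M=\mathbf w^T\mathbf X+b$ is nonnegative, and $-1$ otherwise. The input and coefficient steps are $\Delta_x=2^{-(B_X-1)}$ and $\Delta_f=2^{-(B_F-1)}$. As in [1], overflow is excluded.

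Let $x+q(x)$ be the multiple of $\Delta_x$ nearest to $x$. Let $\hat{\mathbf w}=\mathbf w+\mathbf q_w$ and $\hat b=b+q_b$ be the stored coefficients, which are deterministic. The fixed-point score is exactly $\hat M=M+Z$, where

$$Z=S+A,\qquad S=\sum_{i=1}^N\hat w_i\,q(X_i),\qquad A=\mathbf q_w^T\mathbf X+q_b. \tag{1}$$

The mismatch probability $p_m$ is the probability that the two decisions differ. A mismatch requires $|Z|\ge|M|$.

Under the noise model, and neglecting products of two errors, Theorem 3.2 of [1] states

$$p_m\le\frac1{24}\,\mathbb E\left[\frac{\Delta_x^2\|\mathbf w\|^2+\Delta_f^2(\|\mathbf X\|^2+1)}{M^2}\right]. \tag{2}$$

### 2.2 Log-concave distributions

A distribution is log-concave if it has a log-concave density on its affine hull. Examples are Gaussians, Laplace distributions and uniform distributions on convex bodies. The class is closed under affine maps, independent sums and conditioning on convex sets. A vector is isotropic if it has mean zero and identity covariance. We use the following results.

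**(F1) Density bounds** [12, 13]. An isotropic log-concave density in dimension at most $9$ is bounded by $Ce^{-c\|z\|}$. In dimension one it is at most $1$, and at least $c$ on $[-s_0,s_0]$ for an absolute $s_0>0$.

**(F2) KLS inequality** [10, Theorem 1.1; 11]. Let $\kappa(\mu)$ be the least constant with $\operatorname{Var}_\mu g\le\kappa(\mu)\int\|\nabla g\|^2d\mu$ for all locally Lipschitz $g$. If $\mu$ is log-concave, then $\kappa(\mu)\le C\|\operatorname{Cov}\mu\|_{op}$.

**(F3) The $H^{-1}$ inequality** [14, Proposition 10]. Let $\mu$ be log-concave. Let $f$ be locally Lipschitz, with $f,\partial_if\in L^2(\mu)$ and $\int\partial_if\,d\mu=0$ for all $i$. Then
$$\operatorname{Var}_\mu f\le\sum_i\|\partial_if\|_{H^{-1}(\mu)}^2 .$$
Here $\|h\|_{H^{-1}(\mu)}$ is the supremum of $\int hg\,d\mu$ over locally Lipschitz $g\in L^2(\mu)$ with $\int\|\nabla g\|^2d\mu\le1$.

### 2.3 Optimal transport

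Let $W_2$ denote the quadratic Wasserstein distance.

**(F4) Brenier maps** [15, 16, 17]. Let $h_0,h_1$ be positive densities on $\mathbb R^n$ with finite second moments. Their unique optimal coupling is given by the gradient $T$ of a convex function. Its almost-everywhere derivative $DT$ is positive semidefinite. For $t\in[0,1]$, the image of $h_0$ under $T_t=(1-t)\,\mathrm{id}+tT$ has a density $h_t$ with
$$h_0(y)=h_t(T_ty)\det\big((1-t)I+t\,DT(y)\big)\quad\text{a.e.}$$
Moreover, $\int\phi\operatorname{tr}DT\le-\int\nabla\phi\cdot T$ for smooth, compactly supported $\phi\ge0$.

**(F5) Transport and variance** [18, Theorem 1]. For a probability measure $h\mu$, we have $W_2(h\mu,\mu)\le2\|h-1\|_{H^{-1}(\mu)}$. In particular, $W_2(h\mu,\mu)\le2\sqrt{\kappa(\mu)\|h\|_\infty}$.

## 3 Precision Analysis

Write $\sigma_i^2=\operatorname{Var}X_i$, $m=\mathbb EM$ and $\sigma_M^2=\operatorname{Var}M$. Let $\rho$ be the largest eigenvalue of the correlation matrix of the nonconstant features, with $\rho=0$ if there are none. Define

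$$\nu^2=\rho\,\Delta_x^2\|\hat{\mathbf w}\|^2+\operatorname{Var}A,\qquad \beta=\sum_i|\hat w_i|\min\Big\{\Delta_x,\frac{\Delta_x^2}{\sigma_i}\Big\}+|\mathbb EA|,\qquad \eta=\nu+\beta. \tag{3}$$

Here $\nu$ measures the fluctuation of the score error, and $\beta$ measures its drift.

### 3.1 Quantization noise analysis

**Theorem 3.1** (Noise Bound). *If $\mathbf X$ is log-concave and $f_1,\dots,f_N$ are bounded Borel functions, then*

$$\operatorname{Var}\Big(\sum_{i=1}^Nf_i(X_i)\Big)\le C\rho\sum_{i=1}^N\|f_i\|_\infty^2. \tag{4}$$

The proof starts from (F3), following Klartag's approach to the thin-shell problem [19]. The new step is an integration by parts that removes the derivative from $f_i$ at a cost independent of the dimension and of the smoothness of the density.

The preprints [10, 11] enter only through $\kappa\le C\rho$. If the earlier published bound [20] is used instead, Theorems 3.1–3.3 hold with $\rho\ln(2N)$ in place of $\rho$.

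For Gaussian vectors, (4) holds with $\operatorname{Var}f_i(X_i)$ in place of $\|f_i\|_\infty^2$ [8]. That version fails for log-concave vectors. Take $X_i=U_i+G/\sqrt N$, where the $U_i$ are uniform on $[-\frac12,\frac12]$, $G$ is uniform on $[-1,1]$, and all are independent. Let $f_i$ be the indicator of $(\frac12,\infty)$. Then $\rho\le5$ and $\sum_i\operatorname{Var}f_i(X_i)\le\sqrt N$. Yet the sum has conditional mean $\sqrt N\max\{G,0\}$, so its variance is at least $cN$.

**Corollary 3.1.1.** *For log-concave $\mathbf X$, the vector $(q(X_i))_i$ has covariance at most $C\rho\Delta_x^2I$, and $\mathbb EZ^2\le C\eta^2$. Hence the probability that $\mathbf X$ lies outside the margin ($|M|\ge1$) and changes its label is at most $C\eta^2$.*

### 3.2 Classification block analysis

The error $Z$ depends on the score $M$, and mismatches typically occur on the rare event that $M$ is small. Our main result accounts for this dependence.

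**Theorem 3.2** (Probabilistic Bound for Deterministic Rounding). *If $\mathbf X$ is log-concave, then*

$$p_m\le C\left(\frac{\eta}{\sigma_M}\,e^{-c|m|/\sigma_M}+\frac{\eta^2}{m^2+\sigma_M^2}\right). \tag{5}$$

*In particular, $p_m\le C\eta/\sqrt{\mathbb EM^2}$. If $\mathbf X$ is log-concave conditionally on a latent variable, then $p_m$ is at most the average of the conditional bounds (5), each truncated at $1$.*

When $\sigma_M=0$ the first term is read as $0$. When $M=0$ almost surely, the bound is read as $1$. The proof applies Theorem 3.1 inside slabs around the decision boundary and then, as in [1], uses Chebyshev's inequality.

The second term of (5) is the counterpart of (2). The first accounts for data on the boundary. For log-concave data, (2) is infinite whenever $M$ takes both signs, whereas (5) remains informative.

The mixture form covers log-concave classes, Gaussian mixtures, and arbitrary signals observed in independent log-concave sensor noise. It even applies to every distribution, viewed as a mixture of point masses. In that case $\eta=\Delta_x\|\hat{\mathbf w}\|_1+|A|$, which is the kind of worst-case estimate behind the geometric bound of [1].

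### 3.3 Bias calibration

Absorbing the mean error into the bias is a known practical device [21]. The next theorem shows that it eliminates $\beta$ when the mean is taken near the boundary.

**Theorem 3.3** (Calibrated Bound). *Let $\mathbf X$ be log-concave with $\sigma_M>0$. For every $\hat{\mathbf w}$ there is a bias $\hat b\in\Delta_f\mathbb Z$ such that*

$$p_m\le C\,\frac{\nu+\Delta_f}{\sigma_M}. \tag{6}$$

The bias is chosen to cancel the mean of $Z$ over the fraction $(\nu+\Delta_f)/\sigma_M$ of the data closest to the boundary. This one register may need additional integer bits.

Call $\mathbf X$ *well-conditioned* if it is log-concave and $\frac1{16}I\preceq\operatorname{Cov}\mathbf X\preceq I$.

**Corollary 3.3.1.** *Let $\mathbf X$ be well-conditioned, $\mathbf w\ne0$ and $p_t\in(0,1)$. Rounding all inputs and coefficients to the nearest level gives $p_m\le p_t$ provided that*

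$$B_F\ge\log_2\frac{\sqrt N+\|\mathbb E\mathbf X\|_1}{\|\mathbf w\|\,p_t}+C,\qquad B_X\ge\max\Big\{\log_2\frac1{p_t},\ \frac12\log_2\frac{\sqrt N}{p_t}\Big\}+C. \tag{7}$$

*With a calibrated bias, the second condition can be replaced by $B_X\ge\log_2(1/p_t)+C$.*

## 4 Tightness Results

We test the bounds on a synthetic family that can be analyzed exactly. Let $\Delta_x\le\frac14$ and let $N$ be even. Choose signs $\epsilon_i$, half of them positive. Let the $U_i$ be independent and uniform on $[-a_i,a_i]$, and set

$$a_i=\frac12+\frac{\epsilon_i\Delta_x}4,\qquad X_i=U_i+g,\qquad w_i=\frac{\epsilon_i}2,\qquad b=0. \tag{8}$$

The common offset $g$ satisfies $|g|\le\Delta_x/4$. The floating-point score does not depend on $g$, but the fixed-point score does. A constant offset produces drift, and a random offset produces correlated errors.

**Theorem 4.1** (Converse). *Let $B_X\ge3$. In both statements below, the data lie in $[-1,1]^N$ and $\hat{\mathbf w}=\mathbf w$.*

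*(a) For every $N$, there are a well-conditioned $\mathbf X$ and a classifier with $\hat b=b$ such that*
$$p_m\ge c\min\{1,\ \Delta_x+\sqrt N\Delta_x^2\}.$$

*(b) For every $r\in[1,\Delta_x^{-2}]$ and all sufficiently large even $N$, there are a log-concave $\mathbf X$ and a classifier with $\rho\asymp r$ and $\sigma_M\asymp\|\mathbf w\|$ such that every real bias $\hat b$ gives*
$$p_m\ge c\sqrt r\,\Delta_x\asymp\nu/\sigma_M .$$
*For $r=1$, this $\mathbf X$ is well-conditioned.*

On the family (8), the noise model predicts $p_m=O(\Delta_x)$ for all $N$. The true mismatch can exceed an absolute constant at any fixed precision. Thus the conclusions of the model, including those from Chernoff estimates, do not transfer to deterministic rounding without the additional terms in (3).

| Analysis | Valid for deterministic rounding | Input bits, up to $O(1)$ |
|---|---|---|
| Aligned errors, as in the geometric bound [1] | yes | $\log_2(\sqrt N/p_t)$ |
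| Noise model with a Chernoff estimate [3] | no, by Theorem 4.1(a) | $\log_2(1/p_t)$ |
| Theorem 3.2 | yes, and optimal | $\max\{\log_2\frac1{p_t},\frac12\log_2\frac{\sqrt N}{p_t}\}$ |
| Theorem 3.3, calibrated bias | yes, and optimal for large $N$ | $\log_2(1/p_t)$ |

Table 1: Worst-case input precision for well-conditioned data and $p_t\le c$.

## 5 Conclusion

For log-concave data and their mixtures, the mismatch of a fixed-point linear classifier can be bounded without a statistical model of rounding. For well-conditioned data, the resulting input precision is optimal to within a constant number of bits. Its dependence on the dimension comes entirely from a drift that one bias adjustment removes.

We have not optimized the constants, and we do not treat the weight update block. Our tail estimates use second moments only. An exponential version of Theorem 3.1 would improve the second term of (5) for widely separated classes, and we leave it open.

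## 6 Supplementary Section

### 6.1 Proof of Theorem 3.1

Discard constant features and standardize the others, so that $\|\operatorname{Cov}\mathbf X\|_{op}=\rho$. We may assume $N\ge2$.

Approximate each $f_i$ in $L^2$ of the law of $X_i$, without increasing its supremum norm, so that $f_i\in C_c^\infty(\mathbb R)$. Next replace $\mathbf X$ by $(\mathbf X+\varepsilon\mathbf G)/\sqrt{1+\varepsilon^2}$, with $\mathbf G$ an independent standard Gaussian vector. This preserves the standardization and does not increase $\rho$. The left side of (4) converges as $\varepsilon\to0$.

We may therefore assume that the law $\mu$ of $\mathbf X$ has density $\pi=e^{-V}$, with $V$ finite, smooth and convex. By (F2), $\kappa=\kappa(\mu)$ satisfies $1\le\kappa\le C\rho$.

Write points as $(s,y)\in\mathbb R\times\mathbb R^{N-1}$. Let $p$ be the density of $X_1$. Let $\mu_s$ be the law of $\mathbf X$ given $X_1=s$, viewed as a measure on $\mathbb R^N$. Let $T_{s,r}$ be the Brenier map from $\pi(s,\cdot)/p(s)$ to $\pi(r,\cdot)/p(r)$. Then $(s,y)\mapsto(r,T_{s,r}y)$ couples $\mu_s$ and $\mu_r$ optimally. Put
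$$\omega(s)=W_2(\mu_s,\mu),\qquad\Omega^2=\int\omega(s)^2p(s)\,ds.$$
Since $\mu$ has finite second moments, $\Omega<\infty$.

**Lemma 6.1.** *We have $\Omega\le C\sqrt\kappa$ and $\omega(\pm s_0)\le C\sqrt\kappa$.*

*Proof.* The slice $\mu_s$ is singular with respect to $\mu$, so we first spread it out. Fix $s$ and let $t=\frac14$. Let $\lambda_r$ be the image of $\mu_s$ under
$$(s,y)\mapsto(1-t)(s,y)+t(r,Ty),\qquad T=T_{s,r}.$$
This measure lives on the hyperplane with first coordinate $v=(1-t)s+tr$.

Apply (F4), the inequality $\det((1-t)I+tDT)\ge(\det DT)^t$, and log-concavity of $\pi$. The density $h_t$ of $\lambda_r$ on its hyperplane satisfies
$$h_t(T_ty)\le\Big(\frac{\pi(s,y)}{p(s)}\Big)^{1-t}\Big(\frac{\pi(r,Ty)}{p(r)}\Big)^{t}\le\frac{\pi(v,T_ty)}{p(s)^{1-t}p(r)^t}.$$

Let $\lambda=\int\lambda_r\,p(r)\,dr$. The integrand is measurable in $r$ by uniqueness and stability of optimal couplings. Since $dr=dv/t$ and $p\le1$,
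$$\frac{d\lambda}{d\mu}\le\frac1t\,p(s)^{-(1-t)}=4p(s)^{-3/4}.$$
By (F5), $W_2(\lambda,\mu)\le4\sqrt\kappa\,p(s)^{-3/8}$. The construction also couples $\mu_s$ with $\lambda$, and gives
$$W_2(\mu_s,\lambda)\le t\Big(\int W_2(\mu_s,\mu_r)^2p(r)\,dr\Big)^{1/2}\le\frac{\omega(s)+\Omega}4 .$$
The triangle inequality now yields

$$3\omega(s)\le\Omega+16\sqrt\kappa\,p(s)^{-3/8}. \tag{9}$$

Taking norms in $L^2(p)$ gives $2\Omega\le16\sqrt\kappa\,(\int p^{1/4})^{1/2}$, which is at most $C\sqrt\kappa$ by (F1). The second claim follows from (9), since $p(\pm s_0)\ge c$. ∎

**Lemma 6.2.** *For $f\in C_c^\infty(\mathbb R)$ and locally Lipschitz $g$ with $g,\nabla g\in L^2(\mu)$,*
$$\big|\mathbb E[f'(X_1)g(\mathbf X)]\big|\le C\|f\|_\infty\big(\|g\|_{L^2(\mu)}+\sqrt\kappa\,\|\nabla g\|_{L^2(\mu)}\big).$$

*Proof.* By taking positive and negative parts, cutting off and mollifying, we may assume that $g\ge0$ is smooth and compactly supported. Put
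$$H(s)=\int g(s,y)\pi(s,y)\,dy,\qquad\gamma(s)=\|\nabla g\|_{L^2(\mu_s)}.$$
The expectation equals $-\int fH'$, so it suffices to bound $\int|H'|$.

We first bound $H'$ on one side, by applying the tangent-line argument of [17] to a pair of slices. Let $T=T_{s,r}$. Convexity of $V$ and (F4) give, for almost every $y$,
$$\begin{aligned}(r-s)\,\partial_sV+\nabla_yV\cdot(Ty-y)&\le V(r,Ty)-V(s,y)\\&=\ln\det DT+\ln\frac{p(s)}{p(r)}\\&\le\operatorname{tr}(DT-I)+\ln\frac{p(s)}{p(r)}.\end{aligned}$$
Multiply by $g\pi$ and integrate over $y$. The last part of (F4) gives
$$\int g\pi\operatorname{tr}(DT-I)\,dy\le-\int\pi\,\nabla_yg\cdot(Ty-y)\,dy+\int g\pi\,\nabla_yV\cdot(Ty-y)\,dy,$$
so the terms containing $\nabla_yV$ cancel. Since $H'=\int(\partial_sg-g\,\partial_sV)\pi\,dy$, we obtain

$$\begin{aligned}(s-r)H'(s)&\le\int\pi\,\nabla g\cdot(s-r,\ y-Ty)\,dy+H(s)\ln\frac{p(s)}{p(r)}\\&\le p(s)\gamma(s)\big(\omega(s)+\omega(r)\big)+H(s)\ln\frac{p(s)}{p(r)}.\end{aligned}\tag{10}$$

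Use (10) with $r=-s_0$ and with $r=s_0$. In both cases the logarithm is at most $C$ by (F1), and $\omega(r)\le C\sqrt\kappa$ by Lemma 6.1. With $K=C\,[\,p\gamma(\omega+\sqrt\kappa)+H\,]$, it follows that
$$H'\le K\ \text{ on }[-s_0/2,\infty),\qquad -H'\le K\ \text{ on }(-\infty,s_0/2].$$

Both bounds hold on $[-s_0/2,s_0/2]$, so $H(0)\le s_0^{-1}\int H+\int K\le C\int K$. Since $H$ has compact support,
$$\int|H'|=2\int_0^\infty(H')_++2\int_{-\infty}^0(-H')_++2H(0)\le C\int K .$$
Finally, Cauchy–Schwarz gives $\int K\le C(\Omega+\sqrt\kappa)\|\nabla g\|_{L^2(\mu)}+C\,\mathbb Eg$. Lemma 6.1 completes the proof. ∎

Lemma 6.2 applies equally to every coordinate. Let $k_i=\mathbb Ef_i'(X_i)$. Taking $g=1$ gives $|k_i|\le C\|f_i\|_\infty$.

If $\|\nabla g\|_{L^2(\mu)}\le1$, then $\|g-\mathbb Eg\|_{L^2(\mu)}\le\sqrt\kappa$. Therefore
$$\mathbb E[(f_i'(X_i)-k_i)\,g]=\mathbb E[f_i'(X_i)(g-\mathbb Eg)]\le C\sqrt\kappa\,\|f_i\|_\infty .$$
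By (F3), the sum $\sum_i(f_i(X_i)-k_iX_i)$ has variance at most $C\kappa\sum_i\|f_i\|_\infty^2$. The remaining part $\sum_ik_iX_i$ has variance at most $\rho\sum_ik_i^2$. Since $\kappa\le C\rho$, this proves (4). ∎

### 6.2 Proof of Corollary 3.1.1

The covariance bound is (4) applied to multiples of $q$.

For the mean, note that $q=\Psi'$ almost everywhere, where $\Psi(x)=-\frac12\operatorname{dist}(x,\Delta_x\mathbb Z)^2$. Let $\xi$ be log-concave with standard deviation $\sigma>0$. Its density is unimodal and at most $1/\sigma$, so it has total variation at most $2/\sigma$. Since $|\Psi|\le\Delta_x^2/8$, integration by parts gives

$$|\mathbb Eq(\xi)|\le\min\{\Delta_x,\ \Delta_x^2/\sigma\}. \tag{11}$$

This also holds for $\sigma=0$. Hence $|\mathbb EZ|\le\beta$, while $\operatorname{Var}Z\le C\nu^2$ by (4). The last claim is Markov's inequality for $Z^2$. ∎

### 6.3 Proof of Theorem 3.2

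If $\sigma_M=0$ or $\eta=0$, the claim follows from Corollary 3.1.1. Otherwise divide both scores by $\sigma_M$, so that $\sigma_M=1$. Define
$$\mathcal B_t=\{|M|\le t\},\qquad F(t)=\Pr(\mathcal B_t),\qquad u(t)=\frac{F(t)}{\min\{t,1\}}.$$
By (F1), $F(t)\le2t$ and $u(t)\le2$. The law of $\mathbf X$ given $\mathcal B_t$ is log-concave.

**Lemma 6.3.** *If $F(t)>0$, then*
$$\operatorname{Var}(Z\mid\mathcal B_t)\le C\nu^2u(t)^{-1/2},\qquad\mathbb E[Z^2\mid\mathcal B_t]\le C\eta^2u(t)^{-1/2}.$$

*Proof.* Write $\mathcal B=\mathcal B_t$, $u=u(t)$ and $z_0=M-m$. The event $\mathcal B$ confines $z_0$ to an interval of length $2t$. The integral of $e^{-c|z_0|}$ over any such interval is at most $C\min\{t,1\}$.

*Step 1: conditioning does not enlarge variances much.* Let $\ell$ be an affine function of $\mathbf X$. Write $\ell-\mathbb E\ell=\alpha_0z_0+\alpha_1z_1$, where $z=(z_0,z_1)$ is isotropic and log-concave. Omit $z_1$ if $\ell-\mathbb E\ell$ is a multiple of $z_0$.

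By (F1), $\mathbb E[\|z\|^8\mathbf 1_{\mathcal B}]\le C\min\{t,1\}$, so $\mathbb E[\|z\|^8\mid\mathcal B]\le C/u$. Jensen's inequality gives

$$\mathbb E[(\ell-\mathbb E\ell)^2\mid\mathcal B]\le Cu^{-1/4}\operatorname{Var}\ell. \tag{12}$$

*Step 2: few features lose much variance.* Let $\bar X_i$ be the standardized nonconstant features. For a small absolute constant $c_1$, put $\theta=c_1u^{1/8}$ and
$$J=\{i:\operatorname{Var}(\bar X_i\mid\mathcal B)\le\theta^2\}.$$
We claim that $|J|\le16\rho$. Suppose otherwise.

Every variable $z$ of unit variance satisfies $\sum_i\operatorname{Cov}(\bar X_i,z)^2\le\rho$. Thus, given orthonormal centered variables $z_0,\dots,z_{j-1}$ with $j\le8$, there is an $i_j\in J$ such that the projection of $\bar X_{i_j}$ on their span has variance less than $\frac12$. Let $z_j$ be the normalized residual.

After eight steps, $(z_0,\dots,z_8)$ is isotropic and log-concave. The vector $(z_0,\bar X_{i_1},\dots,\bar X_{i_8})$ is its image under a triangular map with diagonal entries at least $2^{-1/2}$. By (F1), this image has density at most $Ce^{-c|z_0|}$. Hence the density of $(\bar X_{i_1},\dots,\bar X_{i_8})$ given $\mathcal B$ is at most $C/u$.

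By Chebyshev's inequality, this conditional law puts mass at least $\frac12$ on a cube of side $8\theta$. Therefore $\frac12\le C(8\theta)^8/u=C(8c_1)^8$, which is false for small $c_1$. The claim follows.

*Step 3: the noise inside the slab.* Split $S=S_J+S'$, where $S_J$ contains the terms indexed by $J$. Pointwise,
$$|S_J|\le\tfrac12\Delta_x\sqrt{|J|}\,\|\hat{\mathbf w}\|\le2\nu .$$

Consider the standardized features outside $J$. By (12), their conditional covariance matrix has norm at most $C\rho u^{-1/4}$. Its diagonal entries exceed $c_1^2u^{1/4}$. Their conditional correlation matrix therefore has norm at most $C\rho u^{-1/2}$.

Theorem 3.1 and (11), applied to the conditional law, give
$$\operatorname{Var}(S'\mid\mathcal B)\le C\nu^2u^{-1/2},\qquad|\mathbb E[S'\mid\mathcal B]|\le C\beta u^{-1/8}.$$
Also, (12) gives $\mathbb E[(A-\mathbb EA)^2\mid\mathcal B]\le C\nu^2u^{-1/4}$, and $|\mathbb EA|\le\beta$. Since $u\le2$, these estimates prove the lemma. ∎

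We now prove (5). If $\eta\ge1$ and $m\neq0$, then
$$p_m\le\Pr(|Z|\ge|m|/2)+\Pr(|M-m|\ge|m|/2)\le C\eta^2/m^2 .$$
Together with $p_m\le1$, this settles the case $\eta\ge1$.

Suppose $\eta<1$. Let $t^*=\max\{1,|m|/2\}$ and $t_j=2^j\eta$, and let $k$ be the largest index with $t_k\le t^*$. For $t\le t^*$ we have $u(t)\le Ce^{-c|m|}$. This is trivial if $|m|\le2$. Otherwise it follows from (F1), because $[-t,t]$ is at distance at least $|m|/2$ from $m$.

Split the event $\{|Z|\ge|M|\}$ according to the size of $|M|$, and apply Markov's inequality to $Z^2$:
$$p_m\le F(t_0)+\sum_{j=1}^k\frac{\mathbb E[Z^2\mathbf 1_{\mathcal B_{t_j}}]}{t_{j-1}^2}+\frac{\mathbb EZ^2}{t_k^2}.$$
Since $F(t)\le tu(t)$ and $t_k>t^*/2$, Lemma 6.3 and Corollary 3.1.1 give
$$p_m\le\eta\,u(t_0)+C\eta^2\sum_{j=1}^k\frac{u(t_j)^{1/2}}{t_j}+\frac{C\eta^2}{1+m^2}\le C\eta e^{-c|m|}+\frac{C\eta^2}{1+m^2}.$$
This is (5). The bound $C\eta/\sqrt{\mathbb EM^2}$ follows from $e^{-c|m|}\le C/\sqrt{1+m^2}$ and $p_m\le1$. The mixture statement follows by conditioning. ∎

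### 6.4 Proof of Theorem 3.3 and Corollary 3.3.1

Let $\delta=(\nu+\Delta_f)/\sigma_M$, which does not depend on $\hat b$. We may assume $\delta<1$. Normalize the scores as in Section 6.3.

Since $F$ is continuous, there is a $t_0$ with $F(t_0)=\delta$, and $t_0\ge\delta/2$. Choose $\hat b$ on its grid so that $|\mathbb E[Z\mid\mathcal B_{t_0}]|\le\delta$.

Let $t_{j+1}$ be the largest $t\le2t_j$ with $F(t)\le2F(t_j)$. At each step either $t_j$ or $F(t_j)$ doubles. Therefore
$$2t_j^2\ge t_jF(t_j)\ge2^{j-1}\delta^2,\qquad\text{so}\qquad t_j\ge2^{j/2-1}\delta .$$

Let $e_j$ and $v_j$ be the mean and standard deviation of $Z$ given $\mathcal B_{t_j}$. Since $u(t_j)\ge\delta/t_j$, Lemma 6.3 gives $v_j\le C\delta(t_j/\delta)^{1/4}$. The slab $\mathcal B_{t_{j-1}}$ carries at least half the mass of $\mathcal B_{t_j}$, so $|e_j-e_{j-1}|\le\sqrt2\,v_j$. Summing these increments gives
$$\mathbb E[Z^2\mid\mathcal B_{t_j}]\le C(j+1)^2\delta^2(t_j/\delta)^{1/2}.$$
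Using $F(t_j)\le2t_j$ and $t_{j-1}\ge t_j/2$, we conclude that
$$p_m\le\delta+\sum_{j\ge1}\frac{F(t_j)\,\mathbb E[Z^2\mid\mathcal B_{t_j}]}{t_{j-1}^2}\le\delta+C\delta\sum_{j\ge1}(j+1)^22^{-j/4}\le C\delta .$$
This proves (6).

For the corollary, well-conditioning gives $\rho\le16$, $\sigma_i\ge\frac14$ and $\sigma_M\ge\|\mathbf w\|/4$. Nearest rounding gives $\operatorname{Var}A\le N\Delta_f^2/4$ and $|\mathbb EA|\le\Delta_f(1+\|\mathbb E\mathbf X\|_1)/2$. The condition on $B_F$ ensures that $\|\hat{\mathbf w}\|\le2\|\mathbf w\|$. Hence
$$\frac\eta{\sigma_M}\le C\Big(\Delta_x+\sqrt N\Delta_x^2+\Delta_f\frac{\sqrt N+\|\mathbb E\mathbf X\|_1}{\|\mathbf w\|}\Big).$$
The same estimate without the term $\sqrt N\Delta_x^2$ holds for $\delta$. Now apply Theorems 3.2 and 3.3. ∎

### 6.5 Proof of Theorem 4.1

Write $\Delta=\Delta_x$, and multiply the scores of (8) by $2$. Then $M=\sum_i\epsilon_iU_i$ is symmetric and has a density. Since $\frac7{16}\le a_i\le\frac9{16}$, we have $\frac1{16}\le\operatorname{Var}U_i\le\frac19$. For fixed $g$, each rounded feature is bounded by $1$ and has standard deviation at least $\frac14-\frac\Delta2\ge\frac18$.

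Because $\frac12\in\Delta\mathbb Z$ and $|g|\le\Delta/4$,
$$\mathbb Eq(U_i+g)=\frac{\Psi(g+a_i)-\Psi(g-a_i)}{2a_i}=-\frac{\epsilon_i\Delta g}{4a_i}.$$
Consequently,

$$\mathbb E[\hat M-\hat b\mid g]=-\alpha N\Delta g,\qquad\alpha=\frac1N\sum_i\frac1{4a_i}\in\Big[\frac12,1\Big], \tag{13}$$

and $\alpha$ does not depend on $N$.

*Part (a).* Take $g=\Delta/4$ and $\hat b=0$. If $N$ is odd, use $N-1$ features and add an independent uniform feature of weight zero. By (13) and the Berry–Esseen theorem,
$$p_m\ge\tfrac12-\Pr(\hat M\ge0)\ge c\min\{1,\sqrt N\Delta^2\}-C/\sqrt N .$$
This proves the claim when $N\ge C_1\Delta^{-2}$, for a large absolute constant $C_1$.

For smaller $N$ it suffices to show $p_m\ge c\Delta$. Take $\mathbf X$ uniform on $[-\frac12,\frac12]^N$ and the score $X_1/2$. Every input with $-\Delta/2<X_1<0$ changes its label, so $p_m\ge\Delta/2$.

*Part (b).* Take $g=\sqrt{r/N}\,G$, where $G$ is uniform on $[-1,1]$ and independent of the $U_i$. For large $N$ we have $|g|\le\Delta/4$. The vector $\mathbf X$ is log-concave, with covariance
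$$\operatorname{diag}(a_i^2/3)+\frac r{3N}\mathbf 1\mathbf 1^T .$$
Thus $\rho\asymp r$ and $\sigma_M\asymp\|\mathbf w\|$, and $\mathbf X$ is well-conditioned if $r=1$.

Given $G$, the pair $(M,\hat M-\hat b)$ is a sum of independent bounded vectors. As $N\to\infty$ we have $g\to0$, so their average covariance tends to a limit that does not depend on $G$. The central limit theorem and (13) give
$$\frac{(M,\ \hat M-\hat b)}{\sqrt N}\ \Longrightarrow\ (\xi,\ \xi'-\tau G),\qquad\tau=\alpha\sqrt r\,\Delta\le1 .$$
Here $(\xi,\xi')$ is a centered Gaussian pair independent of $G$, and both variances lie in $[\frac1{64},1]$.

Consider any sequence of biases, and any subsequence along which $\hat b/\sqrt N\to h\in[-\infty,\infty]$.

If $|h|\ge2$, then $\hat M$ has the sign of $h$ with limiting probability at least $\Pr(\xi'>-1)>0.8$. Since $M$ is symmetric, $\liminf p_m\ge0.3$.

If $|h|<2$, the event $|\xi'+h|\le\tau/2$ has probability at least $c\tau$. Given $(\xi,\xi')$ in this event, $\xi'+h-\tau G$ takes each sign with probability at least $\frac14$. The portmanteau theorem gives $\liminf p_m\ge c\tau$.

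Applying this to biases that nearly minimize $p_m$ for each $N$ proves the claim. ∎
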